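# ON THE SIZE OF STABLE SET REDUCTIONS FOR THE MAXIMUM WEIGHTED IRREDUNDANT SET PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *maximum weighted irredundant set* (MWIS) problem on a graph with $n$ vertices is known to reduce to the *maximum weighted stable set* (MWSS) problem on a graph with up to $n^2$ vertices. We show that this quadratic growth is not necessary. For *local* reductions, in which each weight and each adjacency of the new graph depends on a bounded number of adjacencies of the input, we prove that the optimal number of vertices is $\Theta(n^{3/2})$. Non-local reductions do better. Every graph admits a reduction with $O(n^{4/3}\log^3 n)$ vertices that is valid for all weight vectors, and one with $O(n^{7/5}\log^5 n)$ vertices can be constructed, with high probability, in randomized polynomial time.

2020 *Mathematics Subject Classification.* Primary 05C69; Secondary 68Q17, 90C27.

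*Key words and phrases.* maximum weighted irredundant set, stable set, local reduction, semidefinite programming.

## 1. Introduction

A common way of solving a combinatorial optimization problem is to transform it into another one for which good solvers exist. The usefulness of such a transformation depends on the size of the instance it produces. This work studies that size for the weighted version of the upper irredundance number, a domination parameter that goes back to [7].

Let $G=(V,E)$ be a simple graph with $n$ vertices, and let $N[u]$ denote the closed neighborhood of $u$. Given $u\in D\subseteq V$, a *private vertex* of $u$ in $D$ is a vertex of $N[u]$ that lies in no $N[u']$ with $u'\in D-\{u\}$. The set $D$ is *irredundant* if each of its vertices has a private vertex. For a vector $w\in\mathbb Z_+^V$ of positive weights, we write $w(D)\doteq\sum_{u\in D}w(u)$. The largest weights of an irredundant set and of a stable set are denoted by $\mathrm{IR}_w(G)$ and $\alpha_w(G)$, and the subscript is omitted for unit weights. The MWIS and MWSS problems ask for sets attaining these values.

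Katz and Severín [11] proved that $\mathrm{IR}_w(G)=\alpha_{w'}(G')$ for the following graph $G'$. Its vertices are the pairs $(u,v)$ with $v\in N[u]$, weighted by $w'(u,v)\doteq w(u)$. Distinct pairs $(u,v)$ and $(u',v')$ are adjacent when $v\in N[u']$ or $v'\in N[u]$. The same graph results from viewing irredundant sets as induced matchings, as in [3], and induced matchings as stable sets, as in [4]. It has $n+2|E|$ vertices, and in the experiments of [11] its adjacency matrix exceeded the available memory already for dense inputs with $n=500$. This suggests the following question.

**Question.** Does a reduction from the MWIS problem to the MWSS problem need a quadratic number of vertices?

We know of no earlier reduction with $O(n^{2-\varepsilon})$ vertices for a fixed $\varepsilon>0$. The standard translation of circuits into graphs does not give one by itself, since the natural circuit for testing irredundance has gates for every edge of $G$.

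We answer the question in the negative. The reduction of [11] is *local*, in the sense that each weight and each adjacency of $G'$ depends on a bounded number of adjacencies of $G$. We prove that the best reductions with this property have $\Theta(n^{3/2})$ vertices. Without locality, the exponent $3/2$ can be beaten. We show that $O(n^{4/3}\log^3 n)$ vertices always suffice, although our efficient construction for this bound is randomized and calls a MWSS solver on graphs within the same size bound. Without such calls, a randomized polynomial-time algorithm achieves $O(n^{7/5}\log^5 n)$ vertices. These results are asymptotic, and we do not claim an improvement for inputs of the sizes tested in [11].

Several of our tools come from earlier work. We use the bitwise and product encodings known from satisfiability [9, 6]. Sorting networks are a standard means of obtaining small encodings; see [8] for a recent application to permutation problems. Local reductions extend the projections of Skyum and Valiant [14], and one of our lower bounds follows the counting method of Nečiporuk [13]. The greedy extraction of zero submatrices in Section 4 adapts an idea of Larsen and Williams [12], developed further in [5], for Boolean matrix-vector multiplication. To go below the exponent $3/2$, we combine it with a hashing construction for the entries that remain. To dispense with the solver, we replace it by a semidefinite program.

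The paper is organized as follows. Section 2 introduces stable set models and reduces their construction to a single task. Section 3 determines the optimal size of local reductions, and gives a lower bound for reductions that copy the weights as $G'$ does. Section 4 presents the reductions with exponents $4/3$ and $7/5$.

## 2. Basic properties of stable set models

Throughout, $V=\{0,\dots,n-1\}$ with $n\ge2$, and $\log$ denotes the logarithm to base 2.

A *stable set model* of $G$ is a graph $H$ with $V\subseteq V(H)$ such that the sets $S\cap V$, where $S$ ranges over the maximum stable sets of $H$, are exactly the irredundant sets of $G$. One model provides a reduction for every weight vector.

**Lemma 2.1.** *Let $H$ be a stable set model of $G$ and $w\in\mathbb Z_+^V$. Define $\hat w(z)\doteq w(V)+w(z)$ for $z\in V$, and $\hat w(z)\doteq w(V)$ for the other vertices of $H$. Then*
$$\alpha_{\hat w}(H)=\alpha(H)\,w(V)+\mathrm{IR}_w(G),$$
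*and every stable set of maximum weight in $H$ meets $V$ in an irredundant set of maximum weight.*

*Proof.* A stable set $S$ has weight $|S|\,w(V)+w(S\cap V)$. If $|S|<\alpha(H)$, this is at most $\alpha(H)w(V)$. Among the stable sets with $|S|=\alpha(H)$, the largest value of $w(S\cap V)$ is $\mathrm{IR}_w(G)>0$. □

We describe models by means of *systems*. A system consists of variables with finite domains, together with a set of conflicts. A *literal* is a statement $\xi=a$, where $\xi$ is a variable and $a$ is in its domain, and a *conflict* is a pair of literals. A *solution* is an assignment of values that does not satisfy both literals of any conflict. The *size* of a system is its number of literals.

The *graph* of a system has the literals as vertices. Two of them are adjacent if they form a conflict or belong to the same variable. If the system has a solution, then its solutions correspond exactly to the maximum stable sets of its graph.

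Any condition that is tested by a Boolean circuit with $g$ inputs and gates, of fan-in at most two, can be *imposed* on a system by adding $O(g)$ literals. Indeed, each input bit is a new Boolean variable, tied by conflicts to the variable it is read from. For each gate we add a variable with domain $\{0,1\}^2$ for its inputs and a Boolean variable for its output, and let inconsistent literals conflict. The output of the circuit gets the domain $\{1\}$. An old solution then extends to the new variables if and only if it satisfies the condition. We shall often use the following standard circuit.

**Lemma 2.2.** *Let $A,B\subseteq V$ have at most $m$ elements each. There is a circuit of size $O(m(\ell+\log n)\log^2 n)$ that receives a vertex $p(u)$ for each $u\in A$ and a string $\beta(v)\in\{0,1\}^\ell$ for each $v\in B$, decides for each $u\in A$ whether $p(u)\in B$, and in that case outputs $\beta(p(u))$. It can be built in time polynomial in $n$ and $\ell$.*

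*Proof.* Form the records $(v,0,v,\beta(v))$ for $v\in B$ and $(p(u),1,u,0^\ell)$ for $u\in A$. Sort them lexicographically with Batcher's network [2], which has $O(m\log^2 n)$ comparators. Scan the sorted list while carrying the latest record of the first kind. Whenever a record of the second kind has the same first entry as the carried one, mark it and copy the string into it. A second sort, by the second and third entries, brings the records to fixed positions. Each comparator and each step of the scan takes $O(\ell+\log n)$ gates. □

We now define the *basic system* of $G$. Let $u[i]$ be the $i$-th binary digit of $u$, for $1\le i\le\lceil\log n\rceil$. For each $u\in V$, the system has Boolean variables $x_u$ and $y_u$, Boolean variables for the $\lceil\log n\rceil$ digits of a number $p(u)$, and variables $o_{u,i}$ with domain $\{0,1,*\}$. The constraints are as follows:

- The literal $y_v=1$ conflicts with $o_{v,i}=*$, for all $v$ and $i$.
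- The literal $x_u=1$ conflicts with $o_{v,i}=1-u[i]$, for all $i$ and all $v\in N[u]$.
- We impose that $p(u)\in V$ for all $u$, and that $y_{p(u)}=1$ whenever $x_u=1$.

By Lemma 2.2, this system has size $O(n\log^3 n)$. With each solution we associate
$$D\doteq\{u:x_u=1\}\qquad\text{and}\qquad M\doteq\{(u,p(u)):u\in D\}.$$
If $y_v=1$, then the values $o_{v,i}$ are the digits of every vertex of $D\cap N[v]$. Hence every solution satisfies
$$|D\cap N[p(u)]|\le1\quad\text{for all }u\in D.\tag{2.1}$$

A *private matching* is a set of pairs obtained from an irredundant set by pairing each of its vertices $u$ with one private vertex $v$, in the order $(u,v)$. Its pairs have distinct first entries and distinct second entries, and its subsets are again private matchings. Every private matching is the set $M$ of some solution. To see this, set $x_u=y_v=1$, $p(u)=v$ and $o_{v,i}=u[i]$ for each of its pairs $(u,v)$. Then set the remaining $o_{v,i}$ to $*$, and the remaining $x_u$, $y_v$ and $p(u)$ to $0$.

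The basic system does not guarantee that $p(u)\in N[u]$. In other words, it remains to make $M$ avoid the set
$$Z\doteq\{(u,v)\in V\times V: v\notin N[u]\}.$$
A *filter* for $F\subseteq Z$ is a collection of new variables and conflicts, added to the basic system, such that:

- (F1) every solution of the enlarged system satisfies $M\cap F=\emptyset$;
- (F2) every solution of the basic system for which $M$ is a private matching extends to a solution of the enlarged system.

Its *size* is the number of new literals. Filters for several sets, taken on disjoint sets of new variables, together form a filter for the union of these sets.

**Lemma 2.3.** *A filter of size $s$ for $Z$ yields a stable set model of $G$ with $s+O(n\log^3 n)$ vertices.*

*Proof.* Take the graph of the enlarged system, and identify $u\in V$ with the literal $x_u=1$. In every solution, (F1) and (2.1) show that $p(u)$ is a private vertex of $u$ for each $u\in D$, so $D$ is irredundant. Conversely, every irredundant set arises from a solution by (F2). □

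## 3. Local reductions to the MWSS problem

Fix $V$, a weight vector $w$ and an integer $c\ge1$. A *$c$-local reduction of order $\nu$* assigns to each graph $G$ on $V$ a graph $H_G$, on a fixed set $U$ of $\nu$ vertices, and non-negative weights $\omega_G$, so that:

- (L1) the weight of each vertex of $U$, and the adjacency of each pair of vertices of $U$, is a function of the adjacencies in $G$ of at most $c$ prescribed pairs of vertices;
- (L2) $\mathrm{IR}_w(G_1)<\mathrm{IR}_w(G_2)$ implies $\alpha_{\omega_{G_1}}(H_{G_1})<\alpha_{\omega_{G_2}}(H_{G_2})$.

For example, the reduction of [11] is 2-local of order $n^2$: take $U=V\times V$ and give weight zero to the pairs in $Z$. The next two results show that the optimal order is $\Theta(n^{3/2})$ for every fixed $c$.

**Theorem 3.1.** *A stable set model of $G$ with $2n^{3/2}+O(n\log^3 n)$ vertices can be constructed in deterministic polynomial time. For every $w$, this construction, with the weights of Lemma 2.1, is a 1-local reduction.*

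*Proof.* Let $q\doteq\lceil\sqrt n\,\rceil$. For each $u\in V$, add variables $a_u$ and $b_u$ with domain $\{0,\dots,q-1,*\}$. Let $a_u=i$ conflict with $b_u=j$ whenever $(u,qi+j)\in Z$. Impose that, if $x_u=1$, then $a_u\ne*$, $b_u\neq *$ and $p(u)=qa_u+b_u$. This takes $O(n\log^2 n)$ gates.

Property (F1) for $Z$ is immediate. For (F2), let $a_u$ and $b_u$ be the quotient and remainder of $p(u)$ on division by $q$ if $u\in D$, and let both be $*$ otherwise. Lemma 2.3 now gives the model $H$.

The variables and the circuits depend only on $n$. Each conflict that depends on $G$ is determined by a single adjacency, so (L1) holds with $c=1$. Since $\alpha(H)$ is the number of variables, (L2) follows from Lemma 2.1. □

**Theorem 3.2.** *For every fixed $c$ and all sufficiently large $n$, every $c$-local reduction for unit weights has order at least $n^{3/2}/(30c)$.*

*Proof.* Let $k\doteq\lfloor n/2\rfloor$. It suffices to rule out $\nu\le k^{3/2}/(10c)$. By adding isolated vertices of weight zero, we may assume that $\nu=\lfloor k^{3/2}/(10c)\rfloor$, and so $\nu\ge2k$.

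Fix disjoint sets $A,B\subseteq V$ of size $k$. For $P\subseteq A\times B$, let $G_P$ be the graph in which $A$ and $B$ are cliques and $P$ is the set of all other edges. Write $H_P$ for its image under the reduction. If $P$ is a perfect matching between $A$ and $B$, then
$$\mathrm{IR}(G_{P-\{f\}})<\mathrm{IR}(G_P)\quad\text{for all }f\in P.\tag{3.1}$$
Indeed, $A$ is irredundant in $G_P$. On the other hand, a vertex of $A$ and a vertex of $B$ together dominate $A\cup B$. Thus, an irredundant subset of $A\cup B$ with at least $k\ge3$ elements can only be $A$ or $B$. Neither is irredundant in $G_{P-\{f\}}$, because the end of $f$ it contains has no private vertex. If $n$ is odd, the isolated vertex adds one to both sides of (3.1).

For a vertex or a pair of vertices $\tau$ of $U$, let $\mathrm{dep}(\tau)$ be the set of pairs of $A\times B$ prescribed for $\tau$ in (L1). Call an edge $f$ of a perfect matching $P$ *spoiled* if $f\in\mathrm{dep}(\tau)$ for some vertex $\tau$, or for some pair $\tau$ with $|\mathrm{dep}(\tau)\cap P|\ge2$. For a uniformly random perfect matching, the expected number of spoiled edges is at most
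$$\frac{c\nu}{k}+\binom\nu2\frac{c^2}{k(k-1)}\le\frac{\sqrt k}{10}+\frac k{100}\le\frac k4.$$
By Markov's inequality, at least $k!/2$ perfect matchings have at most $k/2$ spoiled edges. We show that each of them has a short description.

Let $P$ be such a matching, and let $S$ be a stable set of maximum weight in $H_P$. If $f\in P$ is not spoiled, then $H_P$ and $H_{P-\{f\}}$ have the same weights. By (3.1) and (L2), some pair $\tau_f\subseteq S$ is an edge of $H_{P-\{f\}}$. As it is not an edge of $H_P$, we have $f\in\mathrm{dep}(\tau_f)$, and therefore
$$\mathrm{dep}(\tau_f)\cap P=\{f\}.\tag{3.2}$$
In particular, $\tau_f$ is also an edge of $H_\emptyset$.

Let $T\subseteq S$ be the union of the pairs $\tau_f$, and consider the family
$$\mathcal F_T\doteq\{\mathrm{dep}(\tau):\tau\subseteq T\text{ is an edge of }H_\emptyset\},$$
which depends only on $T$. Since $T$ is stable in $H_P$, the matching $P$ meets every member of $\mathcal F_T$. Let $P^*\subseteq P$ be a minimal transversal of this family, and let $j\doteq|P^*|$. By (3.2), $P^*$ contains every unspoiled edge. Hence $k/2\le j\le k$ and $|T|\le2j$.

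For a given $j$, there are at most $(e\nu/(2j))^{2j}\le(e\nu/k)^{2j}$ choices for $T$. Given $T$, there are at most $c^j$ choices for $P^*$. Indeed, a minimal transversal of size $j$ is obtained in exactly $j$ steps by choosing, each time, one of its elements in the first member of $\mathcal F_T$ not yet met. Given $P^*$, there are $(k-j)!$ choices for $P$. Since $k!/(k-j)!\ge(k!)^{j/k}\ge(k/e)^j$, dividing the total count by $k!$ gives
$$\frac12\le\sum_{j\ge1}\Big(\frac{e^3c\,\nu^2}{k^3}\Big)^j\le\sum_{j\ge1}\Big(\frac{e^3}{100}\Big)^j<\frac12,$$
a contradiction. □

*Remark 3.3.* The exponent does not change if only vertices of positive weight are counted. Vertices whose weight is zero for every $G$ can be deleted. By (L1), each remaining vertex has positive weight for at least a fraction $2^{-c}$ of all graphs $G$. So some $H_G$ has at least $2^{-c}n^{3/2}/(30c)$ vertices of positive weight.

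A second feature of $G'$ is that each of its vertices copies the weight of one vertex of $G$. This feature alone also prevents an exponent below $3/2$, however the new graph is constructed.

**Theorem 3.4.** *There is a constant $\delta>0$ such that, for all sufficiently large $n$, some graph $G$ with $n$ vertices has the following property. If a graph $H$, a map $\pi:V(H)\to V$ and real numbers $c_u$ satisfy*
$$\alpha_{w\circ\pi}(H)=\mathrm{IR}_w(G)+\sum_{u\in V}c_uw(u)\quad\text{for all }w\in\mathbb Z_+^V,\tag{3.3}$$
*then $|V(H)|\ge\delta n^{3/2}/\sqrt{\log n}$.*

*Proof.* Both sides of (3.3) are continuous and positively homogeneous in $w$. Therefore, the identity extends to all non-negative real weights.

Let $k\doteq\lfloor n/3\rfloor$, $r\doteq\lceil2\log k\rceil$ and $t\doteq\lfloor k/(2r+1)\rfloor$, and let $R\doteq\{z\}\cup(\{1,\dots,r\}\times\{0,1\})$. For each set $\Sigma\subseteq\{0,1\}^r$ of size $k$, we build a graph $G_\Sigma$. Start with one clique formed by $t$ disjoint copies of $R$. Attach a pendant vertex to each of its vertices except the copies of $z$. For each $\sigma\in\Sigma$, add a vertex $v_\sigma$ adjacent, in every copy of $R$, to $z$ and to all the vertices $(i,1-\sigma_i)$. Finally, add isolated vertices to reach $n$ vertices.

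In any copy of $R$ and for any $\sigma\in\{0,1\}^r$, the set
$$D_\sigma\doteq\{z\}\cup\{(i,\sigma_i):1\le i\le r\}$$
is irredundant if and only if $\sigma\in\Sigma$. Indeed, each $(i,\sigma_i)$ has a pendant private vertex, while the only possible private vertex of $z$ is $v_\sigma$.

Suppose that every $G_\Sigma$ satisfies (3.3) with some $H$ having at most $\nu$ vertices. Then some copy of $R$ has at most $s\doteq\lfloor\nu/t\rfloor$ preimages under $\pi$. Consider the subgraph of $H$ that they induce, with each vertex labeled by its image in $R$. This labeled graph determines $\alpha_{w\circ\pi}(H)$ for every $w$ supported on the copy. Taking for $w$ the characteristic vector of a single vertex $u$, for which $\mathrm{IR}_w(G_\Sigma)=1$, we recover $c_u$. Taking the characteristic vector of $D_\sigma$, we then learn whether $\mathrm{IR}_w(G_\Sigma)=r+1$, that is, whether $\sigma\in\Sigma$.

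Thus the labeled graph determines $\Sigma$, and so
$$2^{s^2}(2r+2)^s\ge\binom{2^r}{k}\ge k^k.$$
It follows that $s=\Omega(\sqrt{k\log k})$ and $\nu\ge st=\Omega(n^{3/2}/\sqrt{\log n})$. □

## 4. Smaller reductions to the MWSS problem

The models of this section are adapted to the global structure of $G$. A *rectangle* is a set $X\times Y$ contained in $Z$. A set $F\subseteq Z$ is *$d$-thin* if
$$|F\cap(X\times Y)|\le d\,(|X|+|Y|)\quad\text{for every rectangle }X\times Y.$$
Our results follow from three lemmas, which are proved after the theorems. The first two state that both rectangles and thin sets have small filters.

**Lemma 4.1.** *Every rectangle $X\times Y$ has a filter of size $O((|X|+|Y|)\log^3 n)$, which can be constructed in polynomial time.*

**Lemma 4.2.** *Let $A,B\subseteq V$ have at most $m$ elements each, and let $F\subseteq Z\cap(A\times B)$ be $d$-thin, where $m,d\le8n$ are positive integers. A randomized polynomial-time algorithm constructs, with probability at least $1-2n^{-4}$, a filter for $F$ of size $O(m\sqrt d\log^2 n+m\log^5 n)$.*

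The third one produces a thin set without searching for rectangles.

**Lemma 4.3.** *Let $A,B\subseteq V$ have at most $m$ elements each, where $d\le m\le8n$ are positive integers. A randomized polynomial-time algorithm constructs, with probability at least $1-n^{-4}$:*

*(i) sets $A_0\subseteq A$ and $B_0\subseteq B$ with at most $m/8$ elements each;*

*(ii) a $d$-thin set $F\subseteq Z\cap(A\times B)$;*

*(iii) a filter of size $O(m^3d^{-2}\log^4 n)$ for $(Z-F)\cap((A-A_0)\times(B-B_0))$.*

From these lemmas we obtain:

**Theorem 4.4.** *Every graph with $n$ vertices has a stable set model with $O(n^{4/3}\log^3 n)$ vertices.*

*Proof.* Let $d\doteq\lceil n^{2/3}\rceil$ and start with $F\leftarrow Z$. While some rectangle $X\times Y$ contains more than $d(|X|+|Y|)$ pairs of $F$, record it and update $F\leftarrow F-(X\times Y)$.

Each pair is removed at most once, so the numbers $|X|+|Y|$ of the recorded rectangles add up to at most $n^2/d$. By Lemma 4.1, their union has a filter of size $O(n^{4/3}\log^3 n)$. The final set $F$ is $d$-thin, so it has a filter of size $O(n^{4/3}\log^2 n)$ by Lemma 4.2. Together they form a filter for $Z$, and Lemma 2.3 applies. □

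**Theorem 4.5.** *There is a randomized polynomial-time algorithm that, given a graph with $n$ vertices, constructs with probability $1-O(n^{-2})$ a stable set model with $O(n^{7/5}\log^5 n)$ vertices.*

*Proof.* We recursively construct a filter for $Z\cap(A\times B)$, where $|A|,|B|\le m$ and $m$ is a power of 8. Initially, $A=B=V$ and $n\le m<8n$. If $m=1$, the set is empty or a rectangle, and Lemma 4.1 applies.

Otherwise, apply Lemma 4.3 with $d\doteq\lceil m^{4/5}\rceil$, and apply Lemma 4.2 to the resulting set $F$. The two filters have total size $O(m^{7/5}\log^5 n)$. The pairs that they leave untreated lie in $(A_0\times B)\cup(A\times B_0)$. Splitting each of $A$ and $B$ into eight parts, we cover this set by 16 products whose factors have at most $m/8$ elements. We treat these products recursively.

The size $s(m)$ of the resulting filter satisfies
$$s(m)\le16\,s(m/8)+O(m^{7/5}\log^5 n).$$
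Since $16<8^{7/5}$, we obtain $s(m)=O(m^{7/5}\log^5 n)$. There are $O(n^{4/3})$ recursive calls, each of which fails with probability at most $3n^{-4}$. Lemma 2.3 completes the proof. □

The rectangles in Theorem 4.4 can be found by the MWSS solver itself, without exceeding the size bound.

**Corollary 4.6.** *The MWIS problem can be solved, with probability $1-O(n^{-2})$, by a randomized polynomial-time algorithm that calls a MWSS oracle only on graphs with $O(n^{4/3}\log^3 n)$ vertices.*

*Proof.* We implement the loop in the proof of Theorem 4.4. Let $\mu\doteq\lceil24\ln n\rceil$. We may assume that $n$ is large, so $\mu\le d$. In each iteration, choose $R\subseteq F$ by keeping each pair independently with probability $\mu/d$. For $X,Y\subseteq V$ with $\sigma\doteq|X|+|Y|\ge1$, the Chernoff bounds show that each of the implications
$$\begin{aligned}|F\cap(X\times Y)|\le d\sigma&\ \Longrightarrow\ |R\cap(X\times Y)|\le2\mu\sigma,\\ |F\cap(X\times Y)|>4d\sigma&\ \Longrightarrow\ |R\cap(X\times Y)|>2\mu\sigma\end{aligned}$$
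fails with probability at most $e^{-\mu\sigma/3}\le n^{-8\sigma}$. For each $\sigma$ there are at most $(2n)^\sigma$ choices of $(X,Y)$. Hence, with probability $1-O(n^{-7})$, all these implications hold and, by another Chernoff bound, $|R|\le2\mu n^2/d$.

Consider the system with Boolean variables for the statements $u\in X$ and $v\in Y$, in which these two statements conflict whenever $(u,v)\notin Z$. Impose $|R\cap(X\times Y)|>2\mu(|X|+|Y|)$ by a counting circuit. The size of this system is $O((n+|R|)\log n)=O(n^{4/3}\log^2 n)$. One call to the oracle on its graph, with unit weights, finds a solution or shows that none exists.

A solution is a rectangle with more than $d(|X|+|Y|)$ pairs of $F$, so the loop can continue. If there is no solution, then $F$ is $4d$-thin, which is enough for the proof of Theorem 4.4. There are at most $n^2+1$ iterations. A last call, on the resulting model, solves the problem by Lemma 2.1. □

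We now prove the three lemmas.

*Proof of Lemma 4.1.* Use Lemma 2.2, with $\ell=0$, to impose that $p(u)\notin Y$ for every $u\in X$ with $x_u=1$. This gives (F1). Property (F2) holds because private matchings are disjoint from $Z$. □

*Proof of Lemma 4.2.* Let $s\doteq\lceil12\sqrt d\,\rceil$, $T\doteq\lceil6\log n\rceil$ and $J\doteq\lfloor\log n\rfloor+1$. Choose independent uniformly random maps $g_t,h_t:V\to\{1,\dots,s\}$ for $1\le t\le T$.

For each $t\le T$ and $j\le J$, we add a *layer* of variables $\xi^{t,j}_u$ ($u\in A$) and $\eta^{t,j}_v$ ($v\in B$), all with domain $\{1,\dots,s,*\}$. For every $(u,v)\in F$ and every layer, we declare a conflict between the literals
$$\xi^{t,j}_u=g_t(v)\qquad\text{and}\qquad\eta^{t,j}_v=h_t(u).\tag{4.1}$$
We then impose that, for each $(u,v)\in M\cap(A\times B)$, both equalities in (4.1) hold in at least one layer. This is done with Lemma 2.2, taking for $\beta(v)$ the list of all the values $g_t(v)$ and $\eta^{t,j}_v$, which has $O(\log^3 n)$ bits. The size is as claimed, and (F1) holds for every choice of the maps.

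To prove (F2), consider a private matching $L\subseteq A\times B$ with $k\ge1$ elements. Call two distinct elements $(u,v)$ and $(u',v')$ of $L$ *linked* if $(u,v')\in F$ or $(u',v)\in F$. The *$t$-color* of $(u,v)$ is $(h_t(u),g_t(v))$. A subset of $L$ is *$t$-good* if no two linked elements of it have the same $t$-color.

We first show that a single layer $(t,j)$ can serve a whole $t$-good set $K$. Assign the values (4.1) for all $(u,v)\in K$, and the value $*$ to the other variables of the layer. Suppose that the conflict of some $(u,v')\in F$ is violated. Then there are $(u,v),(u',v')\in K$ with $g_t(v)=g_t(v')$ and $h_t(u')=h_t(u)$. These two elements are distinct, because $K\cap F=\emptyset$. So they are linked and have the same $t$-color, which is impossible.

Next we bound the number of links. Take any $i$ elements of $L$, and put each one independently and uniformly into one of two classes. Let $X$ consist of the first entries in one class, and $Y$ of the second entries in the other. Since $L$ is a private matching, $X\times Y$ is a rectangle with $|X|+|Y|=i$. It therefore contains at most $di$ pairs of $F$. Each pair of $F$ responsible for a link among the chosen elements lies in $X\times Y$ with probability $1/4$, so there are at most $4di$ such links. Consequently, every non-empty subset of $L$ has an element with at most $8d$ links inside it. We can thus order $L$ so that each element is linked to at most $8d$ earlier ones.

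Fix $t$. The $t$-colors of the elements of $L$ are independent and uniform among $s^2$ values. Call an element *bad* if it has the same $t$-color as an earlier element linked to it. Conditionally on all earlier colors, this has probability at most $8d/s^2\le1/16$. Hence, the probability that at least $k/2$ elements are bad is at most
$$2^k\,16^{-k/2}=2^{-k}.$$
The elements that are not bad form a $t$-good set. Therefore, the probability that for no $t$ does $L$ have a $t$-good subset with more than $k/2$ elements is at most $2^{-kT}\le n^{-6k}$.

There are at most $n^{2k}$ private matchings with $k$ elements, and $\sum_{k\ge1}n^{-4k}\le2n^{-4}$. So, with probability at least $1-2n^{-4}$, every non-empty private matching in $A\times B$ has, for some $t$, a $t$-good subset containing more than half of its elements.

Assume that this event occurs, and let $M$ be a private matching. By repeatedly removing such subsets, we partition $M\cap(A\times B)$ into at most $J$ sets $K_1,K_2,\dots$, where $K_j$ is $t_j$-good for some $t_j$. We serve $K_j$ by the layer $(t_j,j)$ and give the value $*$ to all the variables of the unused layers. This proves (F2). □

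*Proof of Lemma 4.3.* We regard $A$ and $B$ as disjoint sets of indices, making two copies of any common vertex. Let $\mathcal K$ be the cone of positive semidefinite matrices $Q$, indexed by $A\sqcup B$, such that $Q_{uv}=0$ for all $(u,v)\in(A\times B)-Z$. Consider the concave function
$$\Phi(Q)\doteq\sum_{(u,v)\in A\times B}\min\{Q_{uv},2\}-d\operatorname{tr}Q.$$
We have $\Phi(0)=0$ and $\Phi(Q)\le2m^2-d\operatorname{tr}Q$. Hence, the maximum of $\Phi$ over $\mathcal K$ is attained in the compact convex set $\{Q\in\mathcal K:\operatorname{tr}Q\le3m^2\}$. Within the space of symmetric matrices having the prescribed zeros, this set contains the ball of radius $1/2$ around the identity. Therefore, the ellipsoid method [10] finds in polynomial time a rational matrix $Q\in\mathcal K$ with $\Phi(Q)\ge\max_{\mathcal K}\Phi-1/2$. Exact membership in $\mathcal K$ is ensured by adding a small multiple of the identity.

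Since $\Phi(Q)\ge-1/2$, we have $\operatorname{tr}Q\le3m^2/d$. Let $\lambda\doteq24m/d$, and let $A_0$ and $B_0$ consist of the indices $i$ of $A$ and $B$, respectively, with $Q_{ii}>\lambda$. There are at most $m/8$ such indices, which gives (i).

Define
$$F\doteq\{(u,v)\in Z\cap(A\times B):Q_{uv}\le1\}.$$
To show that $F$ is $d$-thin, it suffices to consider rectangles $X\times Y$ with $X\subseteq A$ and $Y\subseteq B$. Let $\chi$ be the characteristic vector of $X\sqcup Y$. Then $Q+\chi\chi^{\mathsf T}\in\mathcal K$. Passing to this matrix decreases no term of the sum in $\Phi$, and it increases by one each term indexed by $F\cap(X\times Y)$. Thus,
$$|F\cap(X\times Y)|-d\,(|X|+|Y|)\le\Phi(Q+\chi\chi^{\mathsf T})-\Phi(Q)\le\tfrac12.$$
The left-hand side is an integer, so (ii) follows.

For (iii), write $Q$ as the Gram matrix of vectors $z_i$, and let $W\doteq(A-A_0)\times(B-B_0)$. We use the Johnson–Lindenstrauss lemma in the form given by Achlioptas [1]. Given $O(n^2)$ vectors and $0<\varepsilon\le1/2$, it provides $r=O(\varepsilon^{-2}\log n)$ such that a matrix with $r$ rows and independent uniform entries $\pm r^{-1/2}$ preserves all their squared lengths within a factor $1\pm\varepsilon$, with probability at least $1-n^{-4}$.

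Apply it with $\varepsilon\doteq1/(4\lambda)$ to the vectors $z_u\pm z_v$, for $(u,v)\in W$. By the polarization identity, each inner product $\langle z_u,z_v\rangle$ changes by at most $\varepsilon(Q_{uu}+Q_{vv})/2\le1/4$. The number and the absolute values of the coordinates are polynomially bounded in $n$. Hence, computing the projected vectors to inverse polynomial precision, we obtain vectors $\tilde z_i$, with $O(\lambda^2\log n)$ coordinates of $O(\log n)$ bits each, such that
$$|\langle\tilde z_u,\tilde z_v\rangle-Q_{uv}|\le\tfrac13\quad\text{for all }(u,v)\in W.$$

We impose that $\langle\tilde z_u,\tilde z_v\rangle<1/2$ for every $(u,v)\in M\cap W$. By Lemma 2.2 with $\beta(v)=\tilde z_v$, this takes $O(m\lambda^2\log^4 n)=O(m^3d^{-2}\log^4 n)$ gates, including the arithmetic. A pair of $(Z-F)\cap W$ has $Q_{uv}>1$ and fails the test, which gives (F1). A pair of a private matching lying in $W$ has $Q_{uv}=0$ and passes it, which gives (F2). □

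Finally, we point out what remains open. The exponent $3/2$ is optimal for local reductions, but for unrestricted stable set models we have no superlinear lower bound. In particular, we do not know whether $n^{1+o(1)}$ vertices always suffice. For reductions of the form (3.3), a gap remains between Theorem 3.4 and the quadratic size of $G'$. It would also be interesting to reach an exponent below $3/2$ in deterministic polynomial time.
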